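# On the nonemptiness of adjacent derivatives of perturbation maps in Lipschitz vector optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether Rademacher's theorem holds for the adjacent derivative of the perturbation map of a vector optimization problem with $p$ parameters and $q$ objectives. The feasible map in the objective space is assumed Lipschitz with nonempty compact values, and the ordering cone is pointed, closed, convex and solid. Along each line of parameters, the efficient frontier is densely filled by countably many properly efficient selections of locally bounded variation. Hence, for each fixed direction and almost every parameter, the adjacent derivative is nonempty at a dense set of efficient points. For $p,q\ge2$ this does not extend to two directions at once. There are Lipschitz objectives on a fixed cube, smooth in the decision variable, for which the domain of the adjacent derivative lies in a line at every parameter and every weakly efficient point. All their higher-order adjacent derivatives are empty in every nonzero direction. This behavior is typical among bounded objectives that are uniformly continuous and nonexpansive in the parameter. Thus points where the adjacent derivative has full domain are guaranteed exactly when $\min\{p,q\}=1$.

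**MSC:** 90C29; 90C31; 49J53; 26A45; 54E52

**Keywords:** adjacent derivative; perturbation map; proper efficiency; Rademacher's theorem; selection of bounded variation; Baire category

## 1 Introduction

The perturbation map of a parametric vector optimization problem assigns to each parameter the set of efficient values. Tanino [1] and Shi [2] studied it through contingent derivatives. Many later formulas assume proto-differentiability in the sense of Rockafellar [3], or a related property, at the reference point. Semi-differentiability of the perturbation map was treated in [4], and recent second-order results are in [5]. These works transfer differentiability from the data to the frontier.

Tung [6] used the $m$th-order adjacent derivatives of [7] to study the perturbation map and its proper and weak versions without proto-differentiability. His concluding section names the drawback of this approach: an adjacent derivative may be empty. It is natural to ask how often this happens. For a Lipschitz problem with one objective, Rademacher's theorem confines the first-order difficulty to a null set of parameters. With several objectives, the perturbation map may be discontinuous. The efficient points may also form a null subset of the boundary of the dominated region, so differentiating that boundary almost everywhere need not say anything about them.

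The closest results known to us concern maps that involve no minimization. Daniilidis and Quincampoix [8] proved Rademacher theorems for two classes of convex-valued maps. Hermes [9] and Chistyakov [10] found selections of bounded variation for compact-valued maps of one variable that have bounded variation themselves. Perturbation maps need not have this property. On the negative side, Schioppa [11] built normal currents with purely 2-unrectifiable support from branched covers. Nondifferentiability of typical single-valued Lipschitz maps is studied in [12, 13]; in finite dimensions it is necessarily limited to null sets.

As far as we know, the question has not been considered for perturbation maps. We answer it for Lipschitz compact-valued feasible maps from $\mathbb R^p$ to $\mathbb R^q$ and pointed closed convex solid cones, with no convexity assumption on the problem.

- For each fixed direction and almost every parameter, the adjacent derivative is nonempty at a dense set of efficient points (Theorem 3.2).
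- If $p,q\ge2$, there are Lipschitz objectives on a fixed cube for which no weakly efficient point, at any parameter, has a nonempty adjacent derivative in two independent directions (Theorem 4.1).

In the second result the feasible map is a union of single-valued Lipschitz maps, each differentiable almost everywhere. The loss of differentiability is therefore caused by the minimization.

Section 2 fixes the notation and recalls facts about efficient points. Section 3 contains the positive results. Section 4 contains the negative results and the resulting characterization of the dimensions.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\mathbb B$ for the closed Euclidean unit ball. The operator norm of a matrix is $\|\cdot\|$, and the supremum norm of a map is $\|\cdot\|_\infty$. Distances in $\mathbb R^p\times\mathbb R^q$ refer to the norm $|u|+|y|$. Nonexpansive means $1$-Lipschitz.

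Throughout, $K\subseteq\mathbb R^q$ is a pointed closed convex cone with nonempty interior. Fix a vector $k$, a unit vector $e$ and $\mu>0$ such that
$$k+\mathbb B\subseteq\operatorname{int}K,\qquad \langle e,c\rangle\ge\mu|c|\quad(c\in K).$$
All notions of efficiency are global. For $y\in S\subseteq\mathbb R^q$:

- (i) $y\in\operatorname{Min}_KS$ iff $(S-y)\cap(-K)=\{0\}$;
- (ii) $y\in\operatorname{WMin}_KS$ iff $(S-y)\cap(-\operatorname{int}K)=\emptyset$;
- (iii) $y\in\operatorname{PrMin}_KS$ iff $(S-y)\cap(-K')=\{0\}$ for some convex cone $K'\ne\mathbb R^q$ with $K\setminus\{0\}\subseteq\operatorname{int}K'$.

For the problem of minimizing $f(x,u)\in\mathbb R^q$ subject to $x\in X(u)$, the feasible map in the objective space is $F(u):=f(X(u),u)$. We call $F:\mathbb R^p\rightrightarrows\mathbb R^q$ *$L$-Lipschitz* if its values are nonempty and compact and
$$F(u)\subseteq F(u')+L|u-u'|\mathbb B\quad\text{for all }u,u'.$$
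The proper, ordinary and weak perturbation maps are
$$\mathcal P(u):=\operatorname{PrMin}_KF(u)\ \subseteq\ \mathcal F(u):=\operatorname{Min}_KF(u)\ \subseteq\ \mathcal W(u):=\operatorname{WMin}_KF(u).$$

**Definition 2.1** (see [6, 7]) Let $H:\mathbb R^p\rightrightarrows\mathbb R^q$ and $(u,y)\in\operatorname{gr}H$. The $m$th-order adjacent derivative of $H$ at $(u,y)$ is
$$D^{bm}H(u,y)(h):=\{v\mid\forall t_n\downarrow0,\ \exists(h_n,v_n)\to(h,v):\ y+t_n^mv_n\in H(u+t_nh_n)\}.$$
We put $D^b:=D^{b1}$. For $m=1$, replacing $\forall t_n$ by $\exists t_n$ gives the contingent derivative $DH(u,y)$. The map $H$ is *proto-differentiable* at $(u,y)$ if $DH(u,y)=D^bH(u,y)$.

**Remark 2.1** One has $v\in D^bH(u,y)(h)$ iff $\operatorname{dist}((u+th,y+tv),\operatorname{gr}H)=o(t)$ as $t\downarrow0$. If $D^{bm}H(u,y)(h)\neq\emptyset$ for some $m\ge2$, then $0\in D^bH(u,y)(h)$.

**Remark 2.2** The main theorems of [6] assume that $F$ is locally Hölder continuous of order $m$. For $m\ge2$, subdividing segments shows that such a compact-valued map is locally constant. This is why we work with Lipschitz maps.

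Nonemptiness of $D^b\mathcal F$ cannot be read off from $D^bF$, as the next example shows.

**Example 2.1** Let $p=q=1$, $K=\mathbb R_+$, $\varphi(u)=|u|\sin\log|u|$, $\varphi(0)=0$, and $F(u)=[\varphi(u),2|u|]$. For $h>0$,
$$D^bF(0,0)(h)=[h,2h],\qquad D^b\mathcal F(0,0)(h)=\emptyset.$$
Here $F$ is Lipschitz, $F(0)=\{0\}$ and $F\subseteq\mathcal F+K$. So the inclusion $\operatorname{Min}_KD^bF\subseteq D^b\mathcal F$ in [6, Proposition 4.1(i)] needs a further hypothesis. We do not use it.

We shall need the dilating cones of Henig [14], in the form used by Borwein and Zhuang [15]:
$$K_j:=\{c+b\mid c\in K,\ |b|\le2^{-j}\langle e,c\rangle\},\qquad j\ge1.$$
They are closed convex cones with $\bigcap_jK_j=K$ and $K\setminus\{0\}\subseteq K_{j+1}\setminus\{0\}\subseteq\operatorname{int}K_j$. Moreover,
$$\langle e,z\rangle\ge\tfrac{\mu}{3}|z|\qquad(z\in K_j).\tag{1}$$
The following facts are standard.

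**Proposition 2.1** *Let $S\subseteq\mathbb R^q$, and let $C$ be $K$ or one of the $K_j$.*

- (i) $\operatorname{PrMin}_KS=\bigcup_j\operatorname{Min}_{K_j}S=\bigcup_j\operatorname{WMin}_{K_j}S$.
- (ii) *If $S$ is compact, then $S\subseteq\operatorname{Min}_CS+C$, and $\operatorname{PrMin}_KS$ is dense in $\operatorname{Min}_KS$.*
- (iii) *If compact sets $S_n$ converge to a compact set $S$ in the Hausdorff metric, $y_n\in\operatorname{WMin}_CS_n$ and $y_n\to y$, then $y\in\operatorname{WMin}_CS$.*

*Proof* (i) Since $K$ has a compact base, every cone whose interior contains $K\setminus\{0\}$ contains some $K_j$. Also, $\operatorname{Min}_{K_j}S\subseteq\operatorname{WMin}_{K_j}S\subseteq\operatorname{Min}_{K_{j+1}}S$.

(ii) For $y\in S$, a minimizer of $\langle e,\cdot\rangle$ on $S\cap(y-C)$ belongs to $\operatorname{Min}_CS$. If $y\in\operatorname{Min}_KS$, the points obtained for $C=K_j$ can accumulate only in $S\cap(y-K)=\{y\}$.

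(iii) Clearly $y\in S$. If $y-z\in\operatorname{int}C$ with $z\in S$, take $z_n\in S_n$ converging to $z$. Then $y_n-z_n\in\operatorname{int}C$ for large $n$, a contradiction. □

## 3 Adjacent derivatives of perturbation maps in one direction

In this section $F$ is $L$-Lipschitz and $\mathcal W_j(u):=\operatorname{WMin}_{K_j}F(u)$. By Proposition 2.1, each $\mathcal W_j$ has a closed graph and $\mathcal P=\bigcup_j\mathcal W_j$.

As in [9, 10], we construct selections by discretization and compactness. Here each step is followed by a descent to the frontier. All descents lie in one pointed cone, so they cannot cancel, and this bounds their total length.

**Proposition 3.1** *Let $p=1$ and $y_0\in\mathcal W_j(u_0)$. There is a map $\gamma:\mathbb R\to\mathbb R^q$ of locally bounded variation such that $\gamma(u_0)=y_0$ and, for all $u$,*
$$\gamma(u)\in\mathcal W_j(u)\cap\big(y_0-K_j+L|u-u_0|\mathbb B\big).\tag{2}$$

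*Proof* By symmetry, it suffices to work on $[u_0,\infty)$. Fix $\delta>0$ and put $u_i=u_0+i\delta$. Given $y_{i-1}\in F(u_{i-1})$, choose $z_i\in F(u_i)$ with $|z_i-y_{i-1}|\le L\delta$. Then choose $y_i\in\operatorname{Min}_{K_j}F(u_i)$ with $c_i:=z_i-y_i\in K_j$. Summing gives
$$y_n\in y_0-\sum_{i=1}^nc_i+Ln\delta\,\mathbb B.\tag{3}$$
By (1) and (3),
$$\sum_{i=1}^n|y_i-y_{i-1}|\le Ln\delta+\frac3\mu\Big\langle e,\sum_{i=1}^nc_i\Big\rangle\le Ln\delta+\frac3\mu\big(Ln\delta+|y_n-y_0|\big).$$
Also $|y_n-y_0|\le\operatorname{diam}F(u_0)+Ln\delta$.

Let $\gamma_\delta$ equal $y_i$ on $[u_i,u_{i+1})$. On each bounded interval, these maps and their variations are bounded independently of $\delta$. By Helly's theorem they converge pointwise, along a sequence $\delta\to0$, to a map $\gamma$ of locally bounded variation. The closedness of $\operatorname{gr}\mathcal W_j$ and (3) give (2). □

**Theorem 3.1** *Let $F:\mathbb R\rightrightarrows\mathbb R^q$ be Lipschitz. There are countably many maps $\gamma_n$ of locally bounded variation, each a selection of some $\mathcal W_j$ and hence of $\mathcal P$, such that $\{\gamma_n(u)\mid n\in\mathbb N\}$ is dense in $\mathcal F(u)$ for every $u$.*

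*Proof* For each $j$, apply Proposition 3.1 at every point of a countable dense subset of $\operatorname{gr}\mathcal W_j$. Let $y\in\operatorname{Min}_{K_j}F(u)$. Take points $(u_n,y_n)$ of that subset converging to $(u,y)$. The corresponding selections satisfy
$$\gamma_n(u)\in F(u)\cap\big(y_n-K_j+L|u-u_n|\mathbb B\big).$$
Every cluster point of the bounded sequence $\gamma_n(u)$ lies in $F(u)\cap(y-K_j)=\{y\}$. Proposition 2.1(i) and (ii) complete the proof. □

The selections cannot be required to be continuous, and $\mathcal F$ itself need not have locally bounded variation.

**Example 3.1** Let $K=\mathbb R^2_+$. For $F(u)=\{(0,0),(u+1,u-1)\}$, only the second point is weakly efficient when $u<-1$, and only the first when $u>1$. The two points never meet, so $\mathcal W$ has no continuous selection.

For $F(u)=\{(0,0),(\varphi(u),1)\}$, with $\varphi$ as in Example 2.1, the second point is efficient exactly when $\varphi(u)<0$. Thus $\mathcal F$ has infinite variation near $0$ in the Hausdorff metric.

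**Theorem 3.2** *Let $F:\mathbb R^p\rightrightarrows\mathbb R^q$ be Lipschitz and $h\in\mathbb R^p\setminus\{0\}$. For almost every $u$, there is a subset of $\mathcal P(u)$, dense in $\mathcal F(u)$, each point $y$ of which admits $v\in\mathbb R^q$ with*
$$tv\in D^b\mathcal P(u,y)(th)\cap\operatorname{PrMin}_KD^bF(u,y)(th)\qquad\text{for all }t\in\mathbb R.\tag{4}$$
*At these points, the domains of $D^b\mathcal P(u,y)$, $D^b\mathcal F(u,y)$ and $D^b\mathcal W(u,y)$ contain $\mathbb Rh$.*

*Proof* Let $E$ be the set of triples $(u,y,v)$ such that, for some $j$,
$$y\in\mathcal W_j(u),\qquad\operatorname{dist}\big((u+th,y+tv),\operatorname{gr}\mathcal W_j\big)=o(|t|)\quad(t\to0).$$
This is a Borel set. For an open ball $V\subseteq\mathbb R^q$, put
$$N_V:=\{u\mid\mathcal P(u)\cap V\ne\emptyset\}\setminus\{u\mid\exists y\in V,\ \exists v:\ (u,y,v)\in E\}.$$
Both sets on the right are projections of Borel sets, so $N_V$ is Lebesgue measurable.

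Fix $u_0$ and apply Theorem 3.1 to $s\mapsto F(u_0+sh)$. For almost every $s$, all the $\gamma_n$ are differentiable at $s$. Then $(u_0+sh,\gamma_n(s),\gamma_n'(s))\in E$ for all $n$, and so $u_0+sh\notin N_V$. By Fubini's theorem, $N_V$ is null. Let $V$ range over a countable base and use Proposition 2.1(ii). For almost every $u$, the points $y$ that occur in triples $(u,y,v)\in E$ are dense in $\mathcal F(u)$.

For such a triple, $tv\in D^b\mathcal W_j(u,y)(th)$ for all real $t$. It remains to prove proper minimality, for which we follow [6, Proposition 4.4]. Take $t_n\downarrow0$ and $(h_n,v_n)\to(th,tv)$ with $y+t_nv_n\in\mathcal W_j(u+t_nh_n)$. If $v'\in D^bF(u,y)(th)$, the Lipschitz property gives $v_n'\to v'$ with $y+t_nv_n'\in F(u+t_nh_n)$. Hence $v_n-v_n'\notin\operatorname{int}K_j$, and in the limit $tv-v'\notin\operatorname{int}K_j$. Proposition 2.1(i) yields (4). □

For comparison, nonemptiness of the contingent derivative is elementary.

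**Proposition 3.2** *If $F$ is Lipschitz and $y\in\mathcal P(u)$, then $\operatorname{dom}D\mathcal P(u,y)=\mathbb R^p$.*

*Proof* Let $y\in\mathcal W_j(u)$ and $h\in\mathbb R^p$. Apply Proposition 3.1 to $t\mapsto F(u+th)$ with the cone $K_{j+1}$. We get $\gamma(t)=y-c_t+O(t)$ with $c_t\in K_{j+1}$. Since $\gamma(t)$ is within $O(t)$ of $F(u)$, the vector $c_t$ is within $O(t)$ of the complement of $\operatorname{int}K_j$. On $K_{j+1}$, the distance to that complement is at least a fixed positive multiple of the norm. Hence $c_t=O(t)$, and $(\gamma(t)-y)/t$ has a cluster point as $t\downarrow0$. □

## 4 Adjacent derivatives of perturbation maps in several directions

We now show that Theorem 3.2 has no analog for two independent directions. Except in Theorem 4.2, we assume $q\ge2$.

### 4.1 Prescribing derivatives along the frontier

The idea is to surround a moving point $g(u)$ by a small sphere. At the point of the sphere with normal $\nu$, only the normal velocity $Dg(u)^T\nu$ is determined by $g$. We replace the sphere by finitely many moving points, choose their tangential velocities freely, and arrange that they are dominated whenever their velocities are not the chosen ones.

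**Definition 4.1** Let $0<\lambda\le1$. A set $\mathcal A$ of $q\times p$ matrices of norm at most $\lambda$ is *$\lambda$-rich* if, for every unit vector $\nu\in\mathbb R^q$ and every $r\in\mathbb R^p$ with $|r|\le\lambda$, some $A\in\mathcal A$ satisfies $A^T\nu=r$.

**Proposition 4.1** *For every $h\in\mathbb R^p$, the following sets are $\lambda$-rich:*
$$\mathcal R_\lambda:=\{A\mid\|A\|\le\lambda,\ \operatorname{rank}A\le1\},\qquad\mathcal S_{\lambda,h}:=\{A\mid\|A\|\le\lambda,\ |Ah|=\lambda|h|\}.$$

*Proof* For $\mathcal R_\lambda$, take $A=\nu r^T$. For $\mathcal S_{\lambda,h}$, note that $Q:=\lambda^2I-rr^T$ is positive semidefinite. Put $s=Qh/\langle Qh,h\rangle^{1/2}$, with $s=0$ if the denominator vanishes. Choose a unit vector $\nu'\perp\nu$ and let $A=\nu r^T+\nu's^T$. Then $A^T\nu=r$. By the Cauchy–Schwarz inequality for $Q$,
$$|Aw|^2=\langle r,w\rangle^2+\langle s,w\rangle^2\le\langle r,w\rangle^2+\langle Qw,w\rangle=\lambda^2|w|^2,$$
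with equality for $w=h$. □

In the next proposition it is essential that $M$ does not depend on $\varepsilon$.

**Proposition 4.2** *Let $0<\eta<1$. There is an integer $M$, depending only on $\eta,p,q,K$, with the following property. Let $\mathcal A$ be $\lambda$-rich, $g:\mathbb R^p\to\mathbb R^q$ be $\lambda$-Lipschitz, and $\varepsilon>0$. Then there are $(\lambda+2\eta)$-Lipschitz maps $g_1,\dots,g_M$ such that:*

- (i) $\|g_i-g\|_\infty\le\varepsilon$ *for all $i$;*
- (ii) *for each $R>0$ there are finitely many affine maps $\phi_s$, with linear parts within distance $\eta$ of $\mathcal A$, such that*
$$\operatorname{WMin}_K\{g_1(u),\dots,g_M(u)\}\subseteq\{\phi_s(u)\}_s\qquad(|u|\le R).$$

*Proof* After a mollification that changes $g$ by at most $\varepsilon/2$, we may assume that $g$ is smooth with bounded second derivatives. Put
$$b=\frac{\eta}{10p},\qquad\beta=b\exp\Big(-\frac{2\sqrt p}{\eta}\Big),\qquad\kappa=\frac{\eta\beta}2,\qquad\delta=\frac{\kappa}{(4\sqrt p+1)|k|}.$$
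Let $\theta$ be the usual logarithmic cutoff: $\theta=1$ on $[0,\beta]$, $\theta(t)=\frac{\eta}{2\sqrt p}\log(b/t)$ on $[\beta,b]$, and $\theta=0$ on $[b,\infty)$.

*Step 1: one perturbation.* For $a\in\mathbb R^p$ and a unit vector $\nu$, choose $A\in\mathcal A$ with $A^T\nu=Dg(a)^T\nu$. Put
$$\Delta(w):=g(a)+Aw-g(a+w).$$
Then $|\Delta(w)|\le2|w|$, and $\langle\Delta(w),\nu\rangle=O(|w|^2)$ uniformly in $a$ and $\nu$. Fix $0<\rho\le\varepsilon/2$ so small that, for all $a$ and $\nu$,
$$|\langle\Delta(w),\nu\rangle|\le\tfrac14\eta|w|_\infty\quad\text{whenever }|w|_\infty\le b\rho.$$
Define
$$\xi_{a,\nu}(a+w):=\theta(|w|_\infty/\rho)\,\Delta(w)-(\rho-\eta|w|_\infty)_+\,\nu.$$
This map vanishes outside the cube $|w|_\infty\le\rho/\eta$, and $\xi_{a,\nu}(a)=-\rho\nu$.

Almost everywhere, the derivative of $g+\xi_{a,\nu}$ is $(1-\theta)Dg+\theta A$ plus two terms. The term from differentiating the cutoff has norm at most $2|w|\,\eta/(2\sqrt p\,|w|_\infty)\le\eta$. The term from the last summand also has norm at most $\eta$. Hence $g+\xi_{a,\nu}$ is $(\lambda+2\eta)$-Lipschitz, and $\xi_{a,\nu}$ is $4$-Lipschitz.

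Write $t=|w|_\infty$. If $t\le b\rho$, then
$$|\xi_{a,\nu}(a+w)|^2\le4pt^2+\tfrac12\rho\eta t+(\rho-\eta t)^2\le\rho^2-\tfrac32\rho\eta t+5pt^2\le\rho^2-\rho\eta t.$$
If $t\ge b\rho$, then $|\xi_{a,\nu}(a+w)|\le(1-\eta b)\rho$. Therefore $|\xi_{a,\nu}|\le\rho$ everywhere, and
$$|\xi_{a,\nu}(u)|\le(1-\kappa)\rho\quad\text{if }|u-a|_\infty\ge\beta\rho.\tag{5}$$

*Step 2: the family.* Fix a finite $\delta$-net $\Sigma$ of the unit sphere of $\mathbb R^q$ and an integer $J>2/(\eta\delta)$. Split the lattice $\delta\rho\mathbb Z^p$ into the $J^p$ cosets $\Lambda$ of $J\delta\rho\mathbb Z^p$. For each coset and each $\nu\in\Sigma$, put
$$g_{\Lambda,\nu}:=g+\sum_{a\in\Lambda}\xi_{a,\nu}.$$
The summands are supported in disjoint cubes. So these $M:=J^p\operatorname{card}\Sigma$ maps are $(\lambda+2\eta)$-Lipschitz and satisfy (i).

*Step 3: the weakly minimal points.* Fix $u$, and let $|z|\le(1-\kappa)\rho$. Choose $t>0$ with $|z-tk|=\rho$; then $t\ge\kappa\rho/|k|$. Choose $\nu\in\Sigma$ with $|z-tk+\rho\nu|\le\delta\rho$. Choose a lattice point $a$ with $|u-a|_\infty\le\delta\rho$, and let $\Lambda$ be its coset. Then $g_{\Lambda,\nu}(u)=g(u)+\xi_{a,\nu}(u)$ and
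$$|z-tk-\xi_{a,\nu}(u)|\le(1+4\sqrt p)\delta\rho\le t.$$
Consequently,
$$g(u)+z-g_{\Lambda,\nu}(u)\in t(k+\mathbb B)\subseteq\operatorname{int}K.$$
Thus every point of the ball $g(u)+(1-\kappa)\rho\mathbb B$ is strictly dominated by a member of the family.

By (5), a value $g_{\Lambda,\nu}(u)$ can be weakly minimal only if $|u-a|_\infty<\beta\rho$ for some $a\in\Lambda$. In that case
$$g_{\Lambda,\nu}(u)=g(a)+A(u-a)-\rho\nu+\eta|u-a|_\infty\nu.$$
This is the value of one of $2p$ affine maps whose linear parts differ from $A$ by a matrix of norm $\eta$. Only finitely many pairs $(a,\nu)$ occur for $|u|\le R$, which proves (ii). □

Where two of the affine maps meet, an adjacent derivative could follow one of them in one direction and the other in another direction. A small change of parameter, given by a proximal map [16], removes this difficulty.

**Proposition 4.3** *Let $\phi_1,\dots,\phi_N:\mathbb R^p\to\mathbb R^q$ be affine and $\eta,\varepsilon>0$. There is a smooth nonexpansive map $\Psi:\mathbb R^p\to\mathbb R^p$ with $\|\Psi-\mathrm{id}\|_\infty\le\varepsilon$ such that*
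$$\phi_i(\Psi(u))=\phi_j(\Psi(u))\quad\Longrightarrow\quad\|D(\phi_i\circ\Psi)(u)-D(\phi_j\circ\Psi)(u)\|\le\eta.$$

*Proof* For $\sigma>0$, the function
$$\Theta(w):=\sigma\sum_{i<j}\big(\sigma^2\eta^4+|\phi_i(w)-\phi_j(w)|^2\big)^{1/2}$$
is smooth and convex. Take $\sigma$ so small that $|\nabla\Theta|\le\varepsilon$ everywhere. The map $\mathrm{id}+\nabla\Theta$ is a diffeomorphism of $\mathbb R^p$. Its inverse $\Psi$ satisfies $\|\Psi-\mathrm{id}\|_\infty\le\varepsilon$, and $D\Psi(u)=(I+\nabla^2\Theta(\Psi(u)))^{-1}$ has norm at most one.

Suppose that $\phi_i$ and $\phi_j$ agree at $w=\Psi(u)$, and let $B$ be the difference of their linear parts. The corresponding term of $\Theta$ has Hessian $\eta^{-2}B^TB$ at $w$. For a unit vector $z$ and $\zeta=D\Psi(u)z$, we get
$$\eta^{-2}|B\zeta|^2\le\langle(I+\nabla^2\Theta(w))\zeta,\zeta\rangle=\langle z,\zeta\rangle\le1.$$
Hence $\|BD\Psi(u)\|\le\eta$. □

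### 4.2 Perturbation maps of problems with a fixed feasible set

Let $X=[0,1]^l$ with $l\ge1$. Let $Y$ be the Banach space of bounded continuous maps $\mathbb R^p\to\mathbb R^q$, and let $\mathcal N\subseteq Y$ be the closed convex set of nonexpansive ones. We identify an objective $f$ with the map $x\mapsto f(x,\cdot)$ and put
$$\mathcal C:=C(X,\mathcal N),\qquad\mathcal C^\infty:=\mathcal C\cap C^\infty(X,Y).$$
Thus $\mathcal C$ consists of the bounded uniformly continuous objectives that are nonexpansive in $u$. It is complete for the uniform metric. The space $\mathcal C^\infty$ is completely metrizable for uniform convergence of all $x$-derivatives, and its elements are Lipschitz on $X\times\mathbb R^p$.

For $f\in\mathcal C$, the map $F(u)=f(X,u)$ is $1$-Lipschitz. We denote its perturbation maps by $\mathcal P_f$, $\mathcal F_f$ and $\mathcal W_f$.

**Definition 4.2** An objective $f\in\mathcal C^\infty$ is *simple*, with *branches* $g_1,\dots,g_N\in\mathcal N$, if there are disjoint nonempty open balls $U_i\subseteq X$ such that $f(x,\cdot)=g_i$ for $x\in U_i$, and
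$$f(x,u)\in\{g_1(u),\dots,g_N(u)\}+K\quad\text{for all }(x,u).$$

**Proposition 4.4**

- (i) *The simple objectives are dense in $\mathcal C$.*
- (ii) *Let $f$ be simple with branches $g_i$, let $M\in\mathbb N$, and let $\mathcal V$ be a neighborhood of $f$ in $\mathcal C^\infty$. There is $\varepsilon>0$ with the following property. Whenever $g_{ij}\in\mathcal N$ and $\|g_{ij}-g_i\|_\infty\le\varepsilon$ for all $i$ and $1\le j\le M$, some simple $\tilde f\in\mathcal V$ satisfies*
$$\mathcal W_{\tilde f}(u)\subseteq\operatorname{WMin}_K\{g_{ij}(u)\}_{i,j}\quad\text{for all }u.$$

*Proof* (i) Let $f\in\mathcal C$ and $\varepsilon>0$. Take a finite smooth partition of unity $\{\chi_i\}$ on $X$, with each $\chi_i$ equal to one on a ball centered at a point $x_i$. Take it so fine that $g_i:=f(x_i,\cdot)$ is within $\varepsilon$ of $f(x,\cdot)$ for $x\in\operatorname{supp}\chi_i$. Choose smooth functions $\psi_i:X\to[0,1]$ that are supported in $\{\chi_i=1\}$ and equal one on smaller balls. Put
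$$\tilde f(x,\cdot):=\sum_i\chi_i(x)g_i+2\varepsilon\Big(1-\sum_i\psi_i(x)\Big)k.$$
On $\operatorname{supp}\psi_i$, the value $\tilde f(x,u)$ lies in $g_i(u)+\mathbb R_+k$. Elsewhere it lies in $g_i(u)+2\varepsilon(k+\mathbb B)$ for some $i$. So $\tilde f$ is simple, and $\|\tilde f-f\|_\infty\le(1+2|k|)\varepsilon$.

(ii) Choose smooth functions $\chi_{ij},\psi_{ij}:X\to[0,1]$ as follows. The $\chi_{ij}$ have pairwise disjoint supports, with $\operatorname{supp}\chi_{ij}\subseteq U_i$. Each $\psi_{ij}$ is supported in $\{\chi_{ij}=1\}$ and equals one on a ball. Put
$$\tilde f(x,\cdot):=f(x,\cdot)+\sum_{i,j}\chi_{ij}(x)(g_{ij}-g_i)+2\varepsilon\Big(1-\sum_{i,j}\psi_{ij}(x)\Big)k.$$
By convexity of $\mathcal N$, we have $\tilde f\in\mathcal C^\infty$. The cutoffs do not depend on $\varepsilon$ or on the $g_{ij}$, so $\tilde f\in\mathcal V$ once $\varepsilon$ is small.

On $\operatorname{supp}\psi_{ij}$, the value $\tilde f(x,u)$ lies in $g_{ij}(u)+\mathbb R_+k$. Elsewhere it lies, for some $i$, in
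$$g_{i1}(u)+K+2\varepsilon(k+\mathbb B)\subseteq g_{i1}(u)+\operatorname{int}K.$$
So all the $g_{ij}(u)$ are attained, and every other value is strictly dominated by one of them. Hence $\tilde f$ is simple and the inclusion holds. □

**Definition 4.3** A *test* is a triple $\tau=(P,\alpha,n)$, with $P\subseteq\mathbb Q^p\times\mathbb Q^q$, a rational $\alpha>0$ and an integer $n\ge1$, of one of two types:

- (a) $P=\{(h,v)\}$ and $|h|-|v|>\alpha$;
- (b) $P=\{(h_1,v_1),(h_2,v_2)\}$, with the two pairs possibly equal, and $\min_{T\in\mathcal R_1}\max_i|Th_i-v_i|>\alpha$.

Let $\mathcal B_\tau$ be the set of $f\in\mathcal C$ for which some $(u,y)\in\operatorname{gr}\mathcal W_f$ with $|u|\le n$ satisfies
$$\operatorname{dist}\big((u+th,y+tv),\operatorname{gr}\mathcal W_f\big)\le\alpha t\quad\text{for all }(h,v)\in P,\ 0<t\le1/n.\tag{6}$$

**Proposition 4.5** *For every test $\tau$, the set $\mathcal B_\tau$ is closed in $\mathcal C$. Every simple objective is a limit in $\mathcal C^\infty$ of simple objectives outside $\mathcal B_\tau$.*

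*Proof* Let $f_i\in\mathcal B_\tau$ converge uniformly to $f$, with points $(u_i,y_i)$ as in (6). Along a subsequence, $(u_i,y_i)\to(u,y)$. By Proposition 2.1(iii), every limit of points of $\operatorname{gr}\mathcal W_{f_i}$ lies in $\operatorname{gr}\mathcal W_f$. Apply this to $(u_i,y_i)$ and, for each fixed $t$ and $(h,v)$, to a convergent subsequence of the points that realize the distances in (6). It follows that $f\in\mathcal B_\tau$.

Now let $f$ be simple, and let $\mathcal V$ be an open neighborhood of $f$ in $\mathcal C^\infty$. Choose $\lambda<1$ close to one and then $\eta>0$ small, so that $\lambda f\in\mathcal V$, $\lambda+2\eta\le1$, and
$$(\lambda-\eta)|h|-|v|>\alpha\quad\text{in case (a)},\tag{7}$$
$$\min_{T\in\mathcal R_1}\max_i|Th_i-v_i|>\alpha+2\eta\max_i|h_i|\quad\text{in case (b)}.\tag{8}$$
The objective $\lambda f$ is simple, with $\lambda$-Lipschitz branches $g_i$. Take $M$ from Proposition 4.2, and then $\varepsilon$ from Proposition 4.4(ii) applied to $\lambda f$.

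Apply Proposition 4.2 to each $g_i$ with accuracy $\varepsilon/2$, using $\mathcal A=\mathcal S_{\lambda,h}$ in case (a) and $\mathcal A=\mathcal R_\lambda$ in case (b). This gives maps $g_{ij}\in\mathcal N$. A weakly minimal point of a union is weakly minimal in each part that contains it. Hence
$$\operatorname{WMin}_K\{g_{ij}(u)\}_{i,j}\subseteq\{\phi_s(u)\}_s\qquad(|u|\le n+2)$$
for finitely many affine maps $\phi_s$ with linear parts within $\eta$ of $\mathcal A$. In particular, the $\phi_s$ are nonexpansive.

In case (a), put $\Psi=\mathrm{id}$. In case (b), take $\Psi$ from Proposition 4.3 with $\|\Psi-\mathrm{id}\|_\infty\le\min\{1,\varepsilon/2\}$. The maps $g_{ij}\circ\Psi$ belong to $\mathcal N$ and are within $\varepsilon$ of $g_i$. Proposition 4.4(ii) gives a simple $\tilde f\in\mathcal V$ with
$$\mathcal W_{\tilde f}(u)\subseteq\{\Phi_s(u)\}_s\qquad(|u|\le n+1),$$
where the maps $\Phi_s:=\phi_s\circ\Psi$ are smooth and nonexpansive.

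Suppose that (6) holds for $\tilde f$ at $(u,y)$, and let $(h,v)\in P$. Along some sequence $t\downarrow0$, the nearest points in (6) lie on the graph of a single $\Phi_s$. Since $\Phi_s$ is nonexpansive, $|\Phi_s(u+th)-y-tv|\le\alpha t$ along this sequence. Therefore
$$\Phi_s(u)=y,\qquad|D\Phi_s(u)h-v|\le\alpha.\tag{9}$$

In case (a), $|D\Phi_s(u)h|\ge(\lambda-\eta)|h|$, so (9) contradicts (7).

In case (b), let $s_1,s_2$ be the indices obtained for the two pairs. The matrix $D\Phi_{s_1}(u)$ is within $\eta$ of $T:=AD\Psi(u)$ for some $A\in\mathcal R_\lambda$, and $T\in\mathcal R_1$. Since $\Phi_{s_1}(u)=\Phi_{s_2}(u)$, Proposition 4.3 shows that $D\Phi_{s_2}(u)$ is within $2\eta$ of $T$. Now (9) gives $|Th_i-v_i|\le\alpha+2\eta|h_i|$ for $i=1,2$, which contradicts (8).

Thus $\tilde f\notin\mathcal B_\tau$. □

**Theorem 4.1** *Let $p,l\ge1$ and $q\ge2$. There is a $G_\delta$ set $\mathcal G\subseteq\mathcal C$ such that $\mathcal G\cap\mathcal C^\infty$ is dense in $\mathcal C$ and the following holds. For every $f\in\mathcal G$, every $H\in\{\mathcal P_f,\mathcal F_f,\mathcal W_f\}$ and every $(u,y)\in\operatorname{gr}H$:*

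- (i) *the graph of $D^bH(u,y)$ is contained in a line through the origin, and hence so is its domain;*
- (ii) $|v|=|h|$ *whenever* $v\in D^bH(u,y)(h)$;
- (iii) $D^{bm}H(u,y)(h)=\emptyset$ *for all $m\ge2$ and $h\ne0$.*

*Proof* Put $\mathcal G:=\mathcal C\setminus\bigcup_\tau\mathcal B_\tau$. There are countably many tests, so $\mathcal G$ is a $G_\delta$ set. Let $\mathcal Z$ be the closure in $\mathcal C^\infty$ of the simple objectives. By Proposition 4.5, each $\mathcal Z\setminus\mathcal B_\tau$ is open and dense in $\mathcal Z$. By Baire's theorem, $\mathcal G\cap\mathcal Z$ is dense in $\mathcal Z$. By Proposition 4.4(i), it is then dense in $\mathcal C$.

Let $f\in\mathcal G$. Since $\mathcal P_f\subseteq\mathcal F_f\subseteq\mathcal W_f$, it suffices to treat $H=\mathcal W_f$. Put $\Gamma:=\operatorname{gr}D^b\mathcal W_f(u,y)$. By Remark 2.1, if each point of a finite set $P$ is within $\alpha/2$ of $\Gamma$, then (6) holds for large $n$. The inequalities that define tests are strict, so they survive small rational perturbations of $P$. As $f$ belongs to no $\mathcal B_\tau$, we conclude:

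1. every $(h,v)\in\Gamma$ satisfies $|v|\ge|h|$;
2. for any $(h_1,v_1),(h_2,v_2)\in\Gamma$, some $T\in\mathcal R_1$ satisfies $Th_1=v_1$ and $Th_2=v_2$.

These two facts give (ii). If both pairs in the second fact are nonzero, then $h_1,h_2\ne0$. Write $T=\nu r^T$ with $|\nu|=1$ and $|r|\le1$. By (ii), $|\langle r,h_i\rangle|=|h_i|$, so $h_1$ and $h_2$ are multiples of $r$. Since $v_i=Th_i$, the two pairs are proportional. This proves (i). Finally, (iii) follows from (ii) and Remark 2.1. □

**Corollary 4.1** *Let $p,q\ge2$ and $f\in\mathcal G$.*

- (i) *None of $\mathcal P_f$, $\mathcal F_f$, $\mathcal W_f$ is proto-differentiable at any point of $\operatorname{gr}\mathcal P_f$.*
- (ii) *$\mathcal W_f$ has no Lipschitz selection on any measurable set of positive measure.*
- (iii) *For each $h\ne0$ and almost every $u$, one has $\operatorname{dom}D^b\mathcal F_f(u,y)=\mathbb Rh$ for all $y$ in a dense subset of $\mathcal F_f(u)$.*

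*Proof* Assertions (i) and (iii) follow from Theorem 4.1(i), combined with Proposition 3.2 and Theorem 3.2, respectively. For (ii), suppose that there is such a selection on a set $S$, and extend it to a Lipschitz map $\gamma$ on $\mathbb R^p$. Let $u\in S$ be a density point of $S$ at which $\gamma$ is differentiable. Then $\operatorname{dist}(u+th,S)=o(t)$ for every $h$. Hence $D\gamma(u)h\in D^b\mathcal W_f(u,\gamma(u))(h)$ for every $h$, contrary to Theorem 4.1(i). □

**Remark 4.1** For $p\ge2$, no objective with the properties in Theorem 4.1 has a jointly continuous derivative $D_uf$. This follows from an argument of Danskin's type [17].

Assume that $D_uf$ is continuous, and let $y$ minimize $\langle e,\cdot\rangle$ on $F(u)$. Given $h$, let $\bar x$ minimize $\langle e,D_uf(x,u)h\rangle$ subject to $f(x,u)=y$. Choose $x_t$ such that $f(x_t,u+th)\in\mathcal F_f(u+th)$ and
$$c_t:=f(\bar x,u+th)-f(x_t,u+th)\in K.$$
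Every cluster point $x$ of $x_t$ as $t\downarrow0$ satisfies $f(x,u)=y$. A first-order expansion in $u$ then gives $\langle e,c_t\rangle\le o(t)$, so $c_t=o(t)$. Thus $D^b\mathcal F_f(u,y)(h)\ne\emptyset$ for every $h$.

We can now answer the question raised in the introduction.

**Theorem 4.2** *Let $p,q,l\ge1$, and let $K\subseteq\mathbb R^q$ be a pointed closed convex cone with nonempty interior. The following are equivalent:*

- (i) $\min\{p,q\}=1$;
- (ii) *for every Lipschitz $F:\mathbb R^p\rightrightarrows\mathbb R^q$ with nonempty compact values and almost every $u$, the points $y\in\mathcal P(u)$ with $\operatorname{dom}D^b\mathcal P(u,y)=\mathbb R^p$ are dense in $\mathcal F(u)$;*
- (iii) *for every Lipschitz $f:[0,1]^l\times\mathbb R^p\to\mathbb R^q$, the weak perturbation map of $F(u)=f([0,1]^l,u)$ satisfies $\operatorname{dom}D^b\mathcal W(u,y)=\mathbb R^p$ at some point of its graph.*

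*Proof* If $p=1$, then (ii) follows from Theorem 3.2. If $q=1$, then $\mathcal P=\mathcal F$ is a single-valued Lipschitz function, and (ii) follows from Rademacher's theorem. Statement (ii) implies (iii), because $\mathcal F(u)\ne\emptyset$ and $\mathcal P\subseteq\mathcal W$. If $p,q\ge2$, any $f\in\mathcal G\cap\mathcal C^\infty$ violates (iii). □

## 5 Conclusions

For Lipschitz problems with compact feasible images and a pointed closed convex solid cone, the possible emptiness of adjacent derivatives is governed by the numbers of parameters and objectives. With one parameter or one objective, first-order adjacent derivatives of the perturbation maps have full domain at a dense set of efficient points for almost every parameter. With at least two of each, this remains true one direction at a time, but the good points depend on the direction. Even for a fixed cube and a Lipschitz objective that is smooth in the decision variable, no efficient point need be good for two independent directions, and all higher-order adjacent derivatives can be empty in every nonzero direction. In that range, sensitivity formulas based on adjacent derivatives need hypotheses beyond Lipschitz continuity if they are to give information in every direction at even one efficient point.
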